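\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{Learning with one question per word}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Komarova and Rivin analyzed two algorithms which identify one of $n$
concepts by drawing a single bit from each of the teacher's words. We
study a student with unlimited memory who may put to each word an
arbitrary question with $q$ possible answers, assuming that different
concepts fit a word independently. If the overlaps are uniformly
distributed and unknown to the student, and $q=o(\log n)$, the least
number of words giving average success probability $1-\Delta$ is
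$(1-\Delta+o(1))\,n\log n/(q-1)$. In this setting learning with full
memory is therefore asymptotically the best of all one-bit learners, and
we show that linear time takes $\log_2\log n$ bits per word, up to an
additive constant. If instead each concept has a known overlap close to
$1$, and no single concept dominates the learning time, then yes-or-no
questions can beat full memory, and the supremum of the speed-up, over
the overlaps and $\Delta$, is $e/2$. The proofs lead us to an inequality
for polynomials with real roots and to a sharp martingale inequality.
\end{abstract}
\maketitle

This paper is prompted by the analysis of two learning algorithms by
Komarova and Rivin \cite{kr1,kr2}. One of the concepts $R_1,\dots,R_n$ is
the \emph{target}, and a teacher produces independent random words which
fit it. A word also fits a false concept $R_i$ with some probability
$a_i<1$, called its \emph{overlap}; we write $x_i=1-a_i$. The
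\emph{memoryless learner} holds a guess until a word refutes it, and then
draws another at random. The \emph{learner with full memory} does the
same, but never draws a refuted concept. The expected time of the latter
is $(n-1)/(2H)$, where $H$ is the harmonic mean of the $x_i$, and for
uniformly distributed overlaps both need about $n\log n$ words. The
\emph{batch learner}, who checks every word against every concept, needs
only about $n$ \cite{ri}.

The first two students extract one bit from each word, and they do so in
the simplest way. They might instead ask whether the word fits all of a
hundred concepts, or most of them, or an odd number of them. So we ask:
\begin{quote}
\emph{How much can be gained by asking better questions?}
\end{quote}

We identify a word with a vector $w\in\{0,1\}^n$, where $w_i=1$ if it fits
$R_i$. Throughout we adopt the \emph{independence hypothesis} of
\cite{ri}: given the overlaps, the coordinates of $w$ are independent. For
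$q\ge2$, a \emph{$q$-learner} chooses before each word a \emph{question}
$\phi:\{0,1\}^n\to\{1,\dots,q\}$, which may depend in any way on a random
seed and on all earlier answers. He is told $\phi(w)$, after which the
word is gone. After $N$ words he announces a guess $G$. His memory and
computing power are unlimited. Both algorithms of \cite{kr1} are
$2$-learners.

The answer depends on what the student knows about the overlaps. First of
all, the harmonic mean is an obstacle for every learner.

\begin{itheorem}\label{all}
Let $R_1$ be the target and let $a_2,\dots,a_n\in[0,1)$ be arbitrary.
Suppose that the concepts are presented to the student in a uniformly
random order. He may know the list of overlaps, but not the order. If a
$q$-learner is right after $N$ words with probability at least $1-\Delta$,
then
\[
N\ \ge\ \frac{1/e-\Delta}{q-1}\sum_{i=2}^n\frac{a_i}{1-a_i}
\ =\ \frac{1/e-\Delta}{q-1}\,(n-1)\Bigl(\frac1H-1\Bigr).
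\]
\end{itheorem}

Thus for fixed $q$ and $\Delta<1/e$ none of the three orders of growth
found in \cite{kr1} (namely $n\log n$, $n$ and $n^{1/(1+\beta)}$, when the
density of the $x_i$ behaves like $x^\beta$ at $0$ with $\beta=0$,
$\beta>0$ and $-1<\beta<0$) can be improved. Our main result gives the
exact asymptotics in the first case, which includes uniform overlaps.

\begin{itheorem}\label{main}
Let the target be uniformly random, and let the $x_i$ of the other
concepts be independent with a density $f$ such that
$f(x)\to c\in(0,\infty)$ as $x\to0$. The student knows $f$ but not the
$x_i$. Fix $0<\Delta<1$, and let $N_\Delta(q)$ be the least $N$ for which
some $q$-learner is right with probability at least $1-\Delta$, the
probability being taken over the overlaps as well. Then, as $n\to\infty$:
\begin{itemize}
\item if $q=o(\log n)$, then
\[
N_\Delta(q)=(1+o(1))\,\frac{c\,(1-\Delta)\,n\log n}{q-1},
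\]
and for $q=2$ this is attained by learning with full memory;
\item for all $q\ge2$, with positive $C_1,C_2$ depending only on $f$ and
$\Delta$,
\[
C_1\Bigl(n+\frac{n\log n}{q}\Bigr)\le N_\Delta(q)\le
C_2\Bigl(n+\frac{n\log n}{q}\Bigr).
\]
\end{itemize}
\end{itheorem}

So no yes-or-no question improves even the leading constant of full
memory. On the other hand, each further bit per word roughly halves the
time, until the order of the batch learner is reached at $\log_2\log n$
bits.

One might now guess that questions about several concepts at once never
help a $2$-learner when the overlaps are near $1$. They do help, by a
factor which we can determine.

\begin{itheorem}\label{known}
Let $a_1,\dots,a_n\in(0,1)$ be known to the student, $a_j$ being the
overlap of $R_j$ whenever it is not the target. Put $S=\sum_i a_i/x_i$.
\begin{itemize}
\item If, for each target, a $q$-learner is right after $N$ words with
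probability at least $1-\Delta$, then
\[
(q-1)N\ \ge\ \max\Bigl\{\frac2e(1-\Delta),\ 1-2\Delta\Bigr\}\,S
-\max_i\frac{a_i}{x_i}.
\]
\item The constant $2/e$ is best possible. For every $\epsilon>0$ there
are a $\Delta<1$ and instances with $n\to\infty$, with overlaps in a fixed
finite subset of $(1-\epsilon,1)$, on which a $2$-learner has this
guarantee with $N\le(2/e+\epsilon)(1-\Delta)S$.
\end{itemize}
\end{itheorem}

Full memory needs about $(1-\Delta)S$ words when the overlaps are near $1$
and no term dominates $S$ (see section \ref{pool}). In that regime it can
therefore be beaten by a factor approaching $e/2$, and by no more. In the
extremal examples $\Delta$ is close to $1$.

\medskip\noindent\textbf{Remark.} The last display of \cite{kr1} has
$(1-\Delta)^2/2$ where we have $1-\Delta$. That display computes the
expectation of the learning time restricted to the event that at most
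$(1-\Delta)n$ jumps are made, and not its quantile. The order in $n$ is
unaffected.
\medskip

The closest earlier work outside \cite{kr1,kr2,ri} concerns inference
under communication constraints. Shamir \cite{sh} bounded the number of
samples needed to find one biased coordinate among identically distributed
ones, with a few bits per sample; see \cite{kj} for recent work on related
coin problems. Lemma \ref{budget} below is the Bessel-type inequality of
\cite{how,bho,acst}. When each question concerns a single concept we have
a bandit problem, for which lower bounds in the form of a sum over the
arms are standard \cite{mt,sjr}. Apart from its constant, Theorem
\ref{all} follows quickly from these ideas and the chain rule for
Hellinger distance \cite{ja}. The contribution of this paper lies in
Theorems \ref{main} and \ref{known}, which to our knowledge are new. The
second shows the difficulty in the first: an argument which treats the
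overlaps as fixed and known can lose a factor $e/2$. To avoid this loss we
let an overlap vary, and study the likelihood as a polynomial in it.

\section{Likelihoods and polynomials}\label{poly}

Fix a $q$-learner and a number of words $N$. The \emph{transcript} consists
of the seed and the $N$ answers; it determines the questions and the guess
$G$. For $x\in[0,1]^n$, let $\PP_x$ be the law of the transcript when
$w_j=0$ with probability $x_j$ for each $j$. A teacher corresponds to a
vector with exactly one zero coordinate, but the learner can be run on any
$x$. Let $\QQ_{x,i}$ be the law obtained on replacing $x_i$ by $0$. It
does not depend on $x_i$.

Fix $i$ and the $x_j$ with $j\ne i$. For a given transcript, let $u_t$ and
$v_t$ be the probabilities that its $t$-th question receives its $t$-th
answer from a fresh word with $w_i=1$ and with $w_i=0$ respectively. Given
the seed, the answers have probability
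$\prod_t\bigl((1-x_i)u_t+x_iv_t\bigr)$. So for $0<x_i<1$,
\begin{equation}\label{lr}
L_i=\frac{d\QQ_{x,i}}{d\PP_x}=\prod_{t=1}^N r_{i,t},
\qquad r_{i,t}=\frac{u_t}{(1-x_i)u_t+x_iv_t}.
\end{equation}
Either some $u_t$ vanishes and $L_i=0$, or else $L_i=1/p(x_i)$, where
\begin{equation}\label{pdef}
p(y)=\prod_{t=1}^N(1+\xi_ty),\qquad \xi_t=\frac{v_t}{u_t}-1\ge-1 .
\end{equation}
The polynomial $p$ has only real roots. The next lemma says that, whatever
its degree, it can exceed $1$ by a moderate amount only on a bounded
number of scales of $y$.

\begin{lemma}\label{roots}
Let $p(y)=\prod_t(1+\xi_ty)$ with all $\xi_t\ge-1$, let $g=\log p$, and
let $A\ge1$. Put $g_A(y)=g(y)$ if $0\le g(y)\le A$, and $g_A(y)=0$
otherwise. Then
\[
\int_0^{1/2}g_A(y)\,\frac{dy}{y}\le10e^{2A}.
\]
\end{lemma}

\begin{proof}
The function $g$ is concave on $[0,1/2]$ and $g(0)=0$. Hence the set where
$0\le g\le A$ is a union of at most two closed intervals. Let $J$ be one
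of them, with right endpoint $z>0$. If $z/2\notin J$, then $J$ contributes
at most $A\log2$. If $z/2\in J$, then
\[
\prod_t\Bigl(1+\frac{(z\xi_t)^2}{4(1+z\xi_t)}\Bigr)
=\frac{p(z/2)^2}{p(z)}\le e^{2A},
\quad\text{so}\quad
\sum_t\frac{(z\xi_t)^2}{1+z\xi_t}\le4e^{2A}.
\]
For $v>-1$ we have $\log(1+v)\ge v/(1+v)$, that is,
\begin{equation}\label{log}
v\le\log(1+v)+\frac{v^2}{1+v}.
\end{equation}
Therefore $zg'(0)=\sum_tz\xi_t\le g(z)+4e^{2A}\le5e^{2A}$. By concavity
$g(y)\le yg'(0)$, so $J$ contributes at most $5e^{2A}$.
\end{proof}

\section{Statistics of the likelihood ratio}

Under $\PP_x$ each factor $r_{i,t}$ in (\ref{lr}) is bounded, and has
conditional mean $1$ given the seed and the first $t-1$ answers. We
measure the attention which the student pays to $R_i$ by
\[
V_i(x)=\EE_x\sum_{t=1}^N(r_{i,t}-1)^2 .
\]
We need to know how much attention he has to distribute, and what a given
amount can accomplish.

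\subsection{The total attention}
The following lemma is known in essence \cite{how,bho,acst}. It is the
place where the harmonic sum enters.

\begin{lemma}\label{budget}
For every $x\in[0,1]^n$,
\[
\sum_{i:\,0<x_i<1}\frac{a_i}{x_i}\,V_i(x)\le(q-1)N .
\]
\end{lemma}

\begin{proof}
Condition on the past, so that the $t$-th question $\phi$ is fixed. The
functions $e_i=(w_i-a_i)/\sqrt{a_ix_i}$ of the $t$-th word are orthonormal
and have mean zero. Let $\Pi$ be the orthogonal projection onto the
functions of $\phi(w)$ with mean zero; its rank is at most $q-1$. By
Bayes' formula $r_{i,t}=\EE(w_i\mid\phi(w))/a_i$, so
$r_{i,t}-1=\sqrt{x_i/a_i}\;\Pi e_i$. Hence
\[
\sum_i\frac{a_i}{x_i}\EE(r_{i,t}-1)^2=\sum_i\langle\Pi e_i,e_i\rangle
\le\operatorname{tr}\Pi\le q-1 .
\]
Now average over the past and sum over $t$.
\end{proof}

\subsection{Two martingale inequalities}
Here we fix $x$ and $i$ with $0<x_i<1$ and drop them from the notation.
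The first inequality is proved by Burkholder's method \cite{bu}, with the
function
\[
\psi(z)=\begin{cases}
0&0\le z\le2/e,\\
\log^2(ez/2)&2/e\le z\le2,\\
z-1&z\ge2.
\end{cases}
\]

\begin{lemma}\label{bellman}
For every event $F$ and every $\lambda>0$,
\[
V\ge\lambda\QQ(F)-\PP(F)-\psi(\lambda).
\]
In particular, $V\ge\frac2e\QQ(F)-\PP(F)$.
\end{lemma}

\begin{proof}
The function $\psi$ is continuously differentiable. On the middle interval
$\psi''(z)=2(1-\log(ez/2))/z^2$, so $0\le\psi''(z)\le2/z^2$ away from the
two junctions. We claim that for all $z,r\ge0$,
\begin{equation}\label{step}
\psi(zr)\le\psi(z)+z\psi'(z)(r-1)+(r-1)^2 .
\end{equation}
This is trivial for $z=0$. For $z>0$ and $r\ge1$ it follows from Taylor's
formula, since $\psi''\le2/z^2$ on $[z,zr]$. Now let $r=1-d<1$.
\begin{itemize}
\item If $z\le2/e$, then (\ref{step}) reads $0\le d^2$.
\item If $2/e\le z\le2$, put $\sigma=\log(ez/2)$. The right side is
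$(\sigma-d)^2$. The left side is the square of the positive part of
$\sigma+\log(1-d)$, and $\log(1-d)\le-d$.
\item If $z>2$, put $y=zr$. The right side is $y-1+(1-r)^2$, which settles
the case $y\ge2$. If $y<2$, then $r\le y/2<1$, so the right side is at
least $y-1+(1-y/2)^2$. This is at least $\psi(y)$ by the previous case,
applied to the pair $(2,y/2)$.
\end{itemize}
Apply (\ref{step}) with $z=\lambda r_1\cdots r_{t-1}$ and $r=r_t$, take
expectations, and sum over $t$. The linear terms vanish, and we get
$\EE\psi(\lambda L)\le\psi(\lambda)+V$. By convexity
$\psi(z)\ge\max\{z-1,0\}$, so
\[
\EE\psi(\lambda L)\ge\EE\bigl((\lambda L-1)\mathbf 1_F\bigr)
=\lambda\QQ(F)-\PP(F).\qedhere
\]
\end{proof}

The second inequality says that to rule a concept out almost completely
costs a full unit of attention.

\begin{lemma}\label{kill}
For $A>1$ we have $\PP(L\le e^{-A})\le\kappa_AV$, where
\[
\kappa_A=(1-A^{-1/2})^{-2}+4A^{-2}+2A^{-1/2}
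\]
tends to $1$ as $A\to\infty$.
\end{lemma}

\begin{proof}
Put $M=\sum_t(r_t-1)$ and $U=\sum_t(r_t-1)^2$, so that $\EE M^2=\EE U=V$.
If some $r_t\le A^{-1/2}$, then $U\ge(1-A^{-1/2})^2$. Otherwise
(\ref{log}) gives $\log L\ge M-\sqrt A\,U$. So $L\le e^{-A}$ implies one
of
\[
U\ge(1-A^{-1/2})^2,\qquad M\le-A/2,\qquad U\ge\sqrt A/2 .
\]
Apply Markov's inequality to $U$, $M^2$ and $U$ respectively.
\end{proof}

\section{Lower bounds for all learners}

\subsection{Fixed overlaps}

\begin{proof}[Proof of Theorem \ref{all}]
Regard the random order as part of the seed, and let
$x=(0,x_2,\dots,x_n)$. Take $i\ge2$ with $a_i>0$. Under $\QQ_{x,i}$ every
word fits both $R_1$ and $R_i$. Since the order is uniformly random, these
two concepts are announced with the same probability. So the event
$F=\{G\ne1\}$ has $\QQ_{x,i}(F)\ge1/2$, while $\PP_x(F)\le\Delta$. Lemma
\ref{bellman} gives $V_i(x)\ge1/e-\Delta$, and Lemma \ref{budget} finishes
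the proof.
\end{proof}

The factor $a_i$ in the sum cannot be dropped: if all overlaps vanish,
bisection finds the target with $\lceil\log_2n\rceil$ words.

\begin{proof}[Proof of the first part of Theorem \ref{known}]
Let $x=(x_1,\dots,x_n)$, so that $\QQ_{x,i}$ is the law of the transcript
when $R_i$ is the target. Lemma \ref{bellman} with $F=\{G=i\}$ gives
\[
V_i(x)\ge\lambda(1-\Delta)-\psi(\lambda)-\PP_x(G=i).
\]
Multiply by $a_i/x_i$, sum over $i$, and use Lemma \ref{budget} together
with $\sum_i\PP_x(G=i)=1$. The two bounds correspond to $\lambda=2/e$ and
$\lambda=2$.
\end{proof}

\subsection{Random overlaps}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Draw all $n$ coordinates of $x$ independently from $f$, and write $\EE$
for the average over $x$. The success probability of the learner is
\[
s=\frac1n\sum_{i=1}^n\EE\,\QQ_{x,i}(G=i).
\]
Fix $A>1$. For the moment fix also $x$ and $i$, with $0<x_i\le1/2$, and
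let $g=\log p$, with $p$ as in (\ref{pdef}). On the event $L_i>0$ the
measure $\PP_x$ has density $e^{g(x_i)}$ with respect to $\QQ_{x,i}$. If
$L_i>e^{-A}$, then $g(x_i)<A$, and so $e^{g(x_i)}\le1+e^Ag_A(x_i)$. Hence
\[
\PP_x(L_i>e^{-A},\ G\ne i)\le\QQ_{x,i}(G\ne i)
+e^A\int g_A(x_i)\,d\QQ_{x,i}.
\]
Passing to the complement and using Lemma \ref{kill}, we obtain
\begin{equation}\label{three}
\kappa_AV_i(x)\ge\QQ_{x,i}(G=i)-\PP_x(G=i)
-e^A\int g_A(x_i)\,d\QQ_{x,i}.
\end{equation}

Choose $0<\delta\le1/2$ so that $f\le2c$ on $(0,\delta]$. Multiply
(\ref{three}) by $a_i/x_i$, sum over the $i$ with $1/n\le x_i\le\delta$,
and average over $x$. By Lemma \ref{budget} the left side becomes at most
$\kappa_A(q-1)N$. We take the three terms on the right in turn.

Since $\QQ_{x,i}$ does not depend on $x_i$, the first term gives
\[
sn\int_{1/n}^{\delta}\frac{1-y}{y}f(y)\,dy=s\,(c+o(1))\,n\log n .
\]
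The second gives at most $n$ in absolute value, because the weights are at
most $n$ and $\sum_i\PP_x(G=i)=1$. In the third, neither $\QQ_{x,i}$ nor
the polynomial attached to a transcript depends on $x_i$. We may therefore
integrate over $x_i$ first, with the transcript fixed. By Lemma
\ref{roots} the total is at most $20c\,e^{3A}n$ in absolute value. Thus
\[
\kappa_A(q-1)N\ge s\,(c+o(1))\,n\log n-(1+20c\,e^{3A})\,n,
\]
where the $o(1)$ depends neither on $q$ nor on the learner. Letting first
$n$ and then $A$ tend to infinity, we get, uniformly in $q$,
\begin{equation}\label{low1}
N_\Delta(q)\ge(1-o(1))\,\frac{c\,(1-\Delta)\,n\log n}{q-1}.
\end{equation}

For large $q$ we also need the linear bound which holds even for the batch
learner (compare \cite{ri}). A false concept fits $j$ given words with
probability
\begin{equation}\label{mom}
\mu_j=\int_0^1(1-y)^jf(y)\,dy=\frac{c+o(1)}{j}\qquad(j\to\infty).
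\end{equation}
Let $\overline\PP=\EE\,\PP_x$. Under this law the concepts behave
independently, and conditioning on $R_i$ fitting all $N$ words yields the
law with target $R_i$. Hence
$s\le\frac1n\sum_i\overline\PP(G=i)/\mu_N=1/(n\mu_N)$, and
\begin{equation}\label{low2}
N_\Delta(q)\ge(1-o(1))\,c\,(1-\Delta)\,n .
\end{equation}
Estimates (\ref{low1}) and (\ref{low2}) give both lower bounds.
\end{proof}

\section{Two algorithms which meet the bounds}

\subsection{Full memory with a longer question}
The student lists the concepts in random order, and asks of each word:
\begin{quote}
\emph{Among the first $q-1$ concepts on my list, which is the first, if
any, that this word does not fit?}
\end{quote}
If fewer than $q-1$ remain, he asks about all of them. He strikes out the
concept named in the answer, and his guess is always the head of the list.
For $q=2$ this is learning with full memory.

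\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Say that a word \emph{examines} a concept if that concept is among the
first $q-1$ on the list and the word fits all those before it. Whether a
word examines $R_i$ does not depend on its coordinate $w_i$. So we may
generate in advance, independently for each concept, the outcomes of its
successive examinations. A false concept $R_i$ is then struck out at its
$\tau_i$-th examination, where the $\tau_i$ are independent and, averaging
over the overlaps, $\PP(\tau_i>j)=\mu_j$.

Let $I$ be the set of concepts which initially precede the target. At most
$n$ words strike something out. Every other word examines either $q-1$
members of $I$, or all the remaining members of $I$. So the target heads
the list, and stays there, after at most
\begin{equation}\label{time}
n+\frac1{q-1}\sum_{i\in I}\tau_i+\max_{i\in I}\tau_i
\end{equation}
words.

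A sum of $m$ of the $\tau_i$, divided by $m\log m$, tends to $c$ in
probability. Indeed, by (\ref{mom}), truncation at $m\log m$ changes the
sum with probability $O(1/\log m)$, and the truncated sum has mean
$(c+o(1))m\log m$ and variance $O(m^2\log m)$.

Let $0<\epsilon<\Delta/3$. The size of $I$ is uniform on $\{0,\dots,n-1\}$
and independent of the $\tau_i$, so $|I|\le(1-\Delta+3\epsilon)n$ with
probability at least $1-\Delta+3\epsilon$. By (\ref{mom}) there is a
constant $C_\epsilon$ such that $\max_i\tau_i\le C_\epsilon n$ with
probability at least $1-\epsilon$. So for large $n$, with probability at
least $1-\Delta$, the quantity (\ref{time}) is at most
\[
\frac{(c+\epsilon)(1-\Delta+3\epsilon)\,n\log n}{q-1}+(1+C_\epsilon)\,n .
\]
This gives the upper bound for all $q$. If $q=o(\log n)$ the last term is
negligible, and we let $\epsilon\to0$.
\end{proof}

\subsection{Learning with pools}\label{pool}
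We return to the setting of Theorem \ref{known}. Put $W=\sum_i1/x_i$, and
suppose that $\max_i1/x_i=o(W)$. Generate the order used by the learner
with full memory from independent ranks, uniform in $[0,1]$. Given that
the target has rank $u$, the learning time has mean $(u+o(1))W$ and
variance at most $2\sum_ix_i^{-2}=o(W^2)$. So full memory needs
$(1-\Delta+o(1))W$ words, and $W/S$ is close to $1$ when all the overlaps
are.

To do better we use pools, as in Dorfman's group testing \cite{do}. To
\emph{test a pool for length $\ell$} is to ask of up to $\ell$ words
whether the word fits every concept in the pool, and to discard the whole
pool at the first negative answer. The target may be discarded, but its
pool is more likely to survive than the others. We shall move each concept
through pools of which it forms a larger and larger share. To fill the
pools we use a discrete form of the fact that decreasing distributions
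pack perfectly \cite{ka}.

\begin{lemma}\label{pack}
Let $K$ be a power of $2$, and suppose there are $n_j$ items of size $j$,
where $n_1\ge n_2\ge\dots\ge n_{K-1}$. Then, apart from items of total
size less than $K$, they can be divided into groups of total size exactly
$K$.
\end{lemma}

\begin{proof}
We use induction, the case $K=1$ being empty. Match each item of size
$j>K/2$ with one of size $K-j$. The remaining numbers $n_j-n_{K-j}$, for
$j<K/2$, are nonnegative and nonincreasing. So these items form groups of
size $K/2$, with a remainder of size less than $K/2$. Treat each item of
size $K/2$ as one more such group, and join the groups in pairs. At most
one is left over.
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{known}]
Fix a small $\delta>0$. We choose, in this order, a large power $K$ of
$2$, a small $\eta>0$ with $e^\eta<1+\delta$, and a large integer $B$.
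Finally a parameter $\nu$ tends to infinity, and $o(1)$ refers to this
limit.

\medskip\noindent\emph{The concepts.}
Let $\mathcal M$ be the set of integers $\prod_{p<K}p^{e_p}$, the product
being over primes, with $0\le e_p<B$. For each $m\in\mathcal M$ and
$0\le b<B$ there is a \emph{cohort} $(m,b)$ of $\lfloor\nu/m\rfloor$
concepts, each with overlap $e^{-\eta/(Km)}$. Since $1-a\le-\log a$, and
all overlaps are at least $e^{-\eta}$,
\begin{equation}\label{W}
(1-o(1))\,|\mathcal M|B\,\frac{K\nu}{\eta}\le W\le(1+\delta)S .
\end{equation}

\medskip\noindent\emph{The learner.}
Put $\rho=\lceil(\log K)/\eta\rceil$, and
$j_k=\lfloor e^{\eta k}\rfloor$ for $0\le k<\rho$, so that $1\le j_k<K$.
Each concept goes through rounds $k=0,\dots,\rho-1$, unless it is
discarded earlier. Time is divided into periods, and cohort $(m,b)$ has
its round $k$ in period $b+k$. In that round its members have \emph{size}
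$j_k$ and \emph{length} $j_km$. Observe that a concept of size $j$ and
length $\ell$ has overlap $e^{-\eta j/(K\ell)}$.

A \emph{full pool} consists of concepts of a common length $\ell$ whose
sizes add up to $K$, and it is tested for length $\ell$. In each period,
for each length at which the hypothesis of Lemma \ref{pack} holds, the
student forms full pools by that lemma. Every other concept having a round
in that period is tested alone for its length. If it has size $j$ and
passes, it is kept only with probability $e^{-\eta(1-j/K)}$. After the
last period the student runs learning with full memory on the survivors.

In either kind of test, a pool of false concepts survives with probability
$e^{-\eta}$, and a pool containing the target with size $j$ survives with
probability $e^{-\eta(1-j/K)}$. Different pools use different words, each
has at most $K$ members, and in each period at most one contains the
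target. So, by Chebyshev's inequality and induction on the period, with
probability $1-o(1)$ every cohort $(m,b)$ has
\begin{equation}\label{lln}
(e^{-\eta k}+o(1))\,\nu/m
\end{equation}
members left after $k$ rounds, for every $k\le\rho$. This holds uniformly
in the target.

\medskip\noindent\emph{The survival of the target.}
The target survives all its rounds with a probability $s_0$ satisfying
$\log s_0=-\eta\rho+\frac{\eta}{K}\sum_{k<\rho}j_k$. As $\eta\to0$ this
tends to
\[
-\log K+\frac1K\int_0^{\log K}\lfloor e^u\rfloor\,du
\ \ge\ -\log K+1-\frac{1+\log K}{K}.
\]
So for large $K$ and small $\eta$ we have $s_0>(e-\delta)/K$. Put
$1-\Delta=(e-\delta)/K$.

\medskip\noindent\emph{The cost of the full pools.}
A full pool of length $\ell$ uses at most $\ell$ words. Charge
$j\ell/K=j^2m/K$ of them to a member of size $j$ from a cohort $(m,b)$. By
(\ref{lln}) and (\ref{W}), the total charge is at most
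\[
(1+o(1))\,|\mathcal M|B\,\frac{\nu}{K}\sum_{k<\rho}e^{-\eta k}j_k^2
\le(1+o(1))\,\frac{W}{K^2}\,\eta\sum_{k<\rho}e^{\eta k}.
\]
Since $\eta\sum_{k<\rho}e^{\eta k}\le e^{\eta\rho}\le Ke^\eta$, this is at
most $(1+\delta+o(1))W/K$.

\medskip\noindent\emph{The cost of the lone tests.}
Call a pair consisting of a period $t$ and a length $\ell$ \emph{regular}
if $\rho\le t<B$ and $\ell/j\in\mathcal M$ for all $1\le j<K$. For a
regular pair, (\ref{lln}) shows that the number of concepts of size $j$ is
\[
(1+o(1))\,\frac{\nu}{\eta\ell}\,\omega_j,
\qquad \omega_j=j\,\eta\sum_{k:\,j_k=j}e^{-\eta k}.
\]
As $\eta\to0$,
\[
\omega_j\to j\int_{\log j}^{\log(j+1)}e^{-u}\,du=\frac1{j+1}.
\]
We take $\eta$ so small that $\omega_1>\dots>\omega_{K-1}>0$. Then Lemma
\ref{pack} applies to every regular pair, and the concepts which it leaves
over cost a number of words bounded independently of $\nu$.

Call a cohort $(m,b)$ \emph{inner} if $\rho\le b<B-\rho$ and all the
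exponents $e_p$ of $m$ satisfy $K\le e_p<B-K$. Multiplication by $j/j'$,
with $j,j'<K$, changes each exponent by less than $K$, so an inner cohort
occurs only in regular pairs. Any other cohort uses at most $\rho K\nu$
words in lone tests. The proportion of cohorts which are not inner tends
to $0$ as $B\to\infty$. By (\ref{W}) we may therefore choose $B$ so that
all lone tests together use at most $(\delta+o(1))W/K$ words.

\medskip\noindent\emph{The last stage.}
By (\ref{lln}), a proportion at most $1/K+o(1)$ of each cohort survives.
By the law of large numbers, with probability $1-o(1)$ it would take at
most $(1+o(1))W/K$ words to refute all the false survivors one by one.
Within that time full memory reaches the target, if it has survived.

\medskip
Now stop the learner after $N=\lfloor(2+3\delta)W/K\rfloor$ words. For each
target he is right with probability at least $s_0-o(1)$, which exceeds
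$1-\Delta$ for large $\nu$. By (\ref{W}),
\[
N\le\frac{(2+3\delta)(1+\delta)}{e-\delta}\,(1-\Delta)\,S .
\]
All overlaps exceed $1/(1+\delta)$, and they take finitely many values,
which do not depend on $\nu$. It remains to take $\delta$ small in terms
of $\epsilon$.
\end{proof}

\end{document}
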